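# Prompt-Independent Steering Peaks Force a Linear Readout

Claude

*Autonomous unpublished manuscript*

**Abstract.** Activation steering controls a language model by adding a multiple of a fixed vector to a hidden representation. For a linear softmax readout, Taimeskhanov, Vaiter and Garreau (2026) proved two laws: as the multiple grows, each token probability has at most one peak, and off-target tokens peak before target tokens on every context. We determine how far these laws extend. Under a rank condition, an analytic network that obeys them at all representations must be a linear readout followed by a thresholded link. We characterize these networks exactly and extend the original theorem to examples other than the softmax. For any differentiable model, we then give a dimension-free lower bound on how often two prompts disagree on the order of two tokens, tight up to a factor 9. Finally, we show that analytic pre-norm transformers violate the peak law at every layer, for all weights with a non-degenerate unembedding.

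## 1 Introduction

A steering vector is computed from a few prompts and then used on many others. At inference time, a representation $h\in\mathbb R^d$ is replaced by
$$h+\alpha v,$$
where $v$ is typically a difference of means and $\alpha$ is the steering strength (Turner et al., 2023; Rimsky et al., 2024). Tuning $\alpha$ is easier if the response to it has the same structure on all prompts.

Taimeskhanov, Vaiter and Garreau (2026), henceforth TVG, established such a structure in the Unconstrained Features Model (UFM), where $h$ feeds directly into a linear softmax layer. Token probabilities rise and then fall, and off-target tokens begin to fall first. In a language model, many nonlinear blocks separate $h$ from the output. This raises the following question:

> **How much nonlinearity can follow the steered layer before the order of the peaks depends on the prompt?**

**This paper contributes:** (1) an exact description, under a rank condition, of the analytic networks that obey both laws (Theorem 3.2, Proposition 3.3); (2) a lower bound on the rate of order reversals, with a matching construction (Theorem 3.5); and (3) an impossibility result for transformers (Theorem 4.1).

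**Related work.** The closest result is Theorem 3.3 of TVG, for which we prove a converse. Park et al. (2024, 2026) also take a linear softmax readout as given. Taimeskhanov and Garreau (2026) study sampled text, with steering applied before a linear or normalized readout. Tan et al. (2024) and Braun (2026) document that one vector can have opposite effects on different prompts. To our knowledge, no earlier work characterizes the networks with a prompt-independent peak order or bounds the rate of reversals from below.

Our characterization has an analogue in apportionment, where population monotonicity characterizes divisor methods (Balinski and Young, 1982). Thresholded links also appear in stochastic choice (Fudenberg et al., 2015) and as output layers (Blondel et al., 2020). In apportionment the scores, namely the populations, are given. Here the main task is to prove that linear scores exist.

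The use of analyticity together with one witness to study transformers appears in Nikolaou et al. (2025) and Mishra et al. (2026). Our witness comes from the large-strength limit of TVG (Proposition 4.1), so the weights need not be generic.

## 2 Theoretical Framework

### 2.1 Heads and Data

**Heads.** A *head* is a differentiable map $p$ from $\mathbb R^d$ to the positive probability vectors on $V$ tokens. It represents everything downstream of the steered representation. We write $g_z=\nabla p_z$. Token $z$ *rises* at $h$ along $v$ if $\langle g_z(h),v\rangle>0$, and *falls* if this number is negative. The UFM head is $p(h)=\sigma(Wh)$, where $\sigma$ is the softmax and $W$ has rows $w_z$.

**Data.** In the datasets of TVG, tokens are partitioned into concepts and each context belongs to one concept. Token $z$ has probability $a_z$ after a context of its own concept and $b_z$ otherwise, with $a_z>b_z>0$. A model is *perfectly trained* if it reproduces these probabilities. The vector $v$ is the mean embedding of some contexts of a target concept $\mathcal T$, minus the mean embedding of some contexts outside $\mathcal T$.

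For a perfectly trained UFM, Theorem 3.3 of TVG has three conclusions on every context:

- Each token for which $\langle w_z,v\rangle$ is not extremal has exactly one peak.
- Off-target tokens peak before target tokens.
- The tokens with maximal $\langle w_z,v\rangle$ increase throughout, and those with minimal $\langle w_z,v\rangle$ decrease throughout.

### 2.2 Steering Laws

Embeddings in the UFM are free variables, and steering is meant for unseen prompts. We therefore state the laws at all embeddings.

**Definition 2.1 (Steering laws).** A head obeys

- the **bump law** if each $p_z$ is quasi-concave, so that no curve $\alpha\mapsto p_z(h+\alpha v)$ decreases and later increases;
- the **peak law** if, whenever $p_z(h_+)>p_z(h_-)$ and $p_y(h_+)<p_y(h_-)$, there is no $h$ at which $z$ falls and $y$ rises along $v=h_+-h_-$.

In the setting of Section 2.1, with one positive and one negative context, $z$ is a target token and $y$ belongs to the opposite concept. The peak law says that $z$ never starts to fade while $y$ is still growing.

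**Definition 2.2 (Reversal).** A direction $v$ *reverses* the pair $(z,y)$ between two embeddings if $z$ rises and $y$ falls at one of them, while $z$ falls and $y$ rises at the other.

**Any reversal violates the peak law.** Indeed, take $h_-$ to be the first embedding, $h_+=h_-+tv$ with $t>0$ small, and $h$ the second embedding.

## 3 Main Results

All proofs are in Appendix A.

### 3.1 Influence of the Head on the Order of Peaks

We first ask: *which heads obey both laws?* We exclude heads that are effectively low-dimensional.

**Assumption 1 (Non-degenerate head).** The head is real analytic, and:

- (a) for each $z$, the gradients $g_z(h)$, $h\in\mathbb R^d$, span at least four dimensions;
- (b) any two distinct tokens have linearly independent gradients at some point;
- (c) the Jacobian of $p$ has rank at least three everywhere.

The UFM head satisfies this as soon as the rows of $W$ are distinct and their affine span has dimension at least four.

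**Definition 3.1 (Threshold head).** A *threshold head* is a head of the form
$$p_z(h)=\psi_z(u_z(h)),\qquad u_z(h)=\langle w_z,h\rangle-\tau(h),$$
where $w_z\in\mathbb R^d$, each $\psi_z$ is strictly increasing, and $\tau$ is differentiable.

The threshold $\tau(h)$ is determined by $\sum_z p_z(h)=1$, so the output depends on $h$ only through $Wh$. The softmax is the case $\psi_z=\exp$.

**Theorem 3.2 (Characterization).** *Every threshold head obeys the peak law. Moreover, under Assumption 1:*

- ***(peak law)*** *if $p$ obeys the peak law, there are vectors $w_z$ and an analytic function $\tau$ such that, on a dense open set, each $g_z$ is a positive multiple of $w_z-\nabla\tau$;*
- ***(both laws)*** *$p$ obeys both laws if and only if it is a threshold head whose scores $u_z$ are quasi-concave.*

The laws only compare probabilities, and no architecture is assumed. They nevertheless force the exact identities
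$$\psi_z^{-1}(p_z(h))-\psi_y^{-1}(p_y(h))=\langle w_z-w_y,h\rangle .$$
In other words, **the laws can hold at a layer only if all later layers can be replaced by one matrix and a link**. The theorem of TVG does extend to other links.

**Proposition 3.3 (Beyond the softmax).** *Let each $\psi_z:\mathbb R\to(0,\infty)$ be a $C^2$ bijection with $\psi_z'>0$ and $\psi_z''>0$. For any $W$, the resulting threshold head obeys both laws. If it is perfectly trained and $v$ is as in Section 2.1, the three conclusions listed there hold, and the total probability of $\mathcal T$ is strictly increasing in $\alpha$.*

Examples are the softplus link and token-dependent temperatures $\psi_z(u)=e^{\gamma_zu}$ with $\gamma_z>0$.

### 3.2 Influence of Nonlinearity on the Reversal Rate

Theorem 3.2 concerns exact laws at all embeddings. We now ask: *how often must reversals occur on a given distribution of prompts?*

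We drop Assumption 1 and allow any differentiable model. For a prompt $c$, let $p^c(x)$ be the next-token distribution when $x$ is added at the steered positions, and put $g_z(c)=\nabla p_z^c(0)$. Reversals between prompts are defined through these gradients. If the curves involved are unimodal, a reversal means that the two tokens peak in opposite orders on the two prompts.

**Definition 3.4 (Nonlinearity and spread).** Fix tokens $z,y$ and a random prompt $c$ for which $g_z(c),g_y(c)$ are almost surely linearly independent. Let $\Pi_c$ be the orthogonal projector onto their span, and let $\beta_c$ be their angle divided by $\pi$. Put $\beta=\mathbb E[\beta_c]$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb E[\beta_c\Pi_c]/\beta$. The *nonlinearity* and the *spread* are
$$\delta=1-\lambda_1=\min_{\|w\|=1}\frac{\mathbb E\big[\beta_c\|w-\Pi_cw\|^2\big]}{\beta},\qquad \kappa=\sum_{i\ge4}\lambda_i .$$

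Here $\beta$ is the probability that a standard Gaussian direction moves the two tokens in opposite senses. The heads of Proposition 3.3 have $\delta=0$, because $w_z-w_y$ lies in every gradient plane. The spread vanishes only if the gradients almost surely lie in a fixed three-dimensional space.

**Theorem 3.5 (Reversal rate).** *Let $c,c'$ be independent prompts from this distribution, and let $v\sim\mathcal N(0,I_d)$ be independent of them.*

- ***(lower bound)*** *We have*
$$\mathbb P\big(v\text{ reverses }(z,y)\text{ between }c\text{ and }c'\big)\ \ge\ \frac{\beta^2}{8}\Big(\delta\,\max\Big\{\frac{\kappa}{10},\,\kappa-\delta\Big\}\Big)^{3/2}.$$
- ***(tightness)*** *For every $\delta\in(0,1)$, there are an analytic head and a finite prompt distribution with nonlinearity $\delta$ for which the left side is at most 9 times the right side.*

The bound **does not depend on width, depth or vocabulary size**, and its exponent in $\delta$ is optimal. Its inputs can be computed with two backward passes per prompt. It also gives a stability statement: if $\beta$ and $\kappa$ are bounded below and the reversal rate is $\eta$, then one fixed direction lies within weighted mean squared distance $O(\eta^{2/3})$ of the gradient planes.

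## 4 Steering Peaks in Transformers

One might hope that suitable training makes a transformer obey the peak law, at least near the data. We show that it cannot do so exactly.

**Architecture.** Each sublayer updates the residual stream by $H\leftarrow H+G(\mathrm{LN}(H))$, with $G$ real analytic. This covers softmax attention and GELU or SiLU feed-forward modules. Each $\mathrm{LN}$ acts on rows as an affine function of
$$\nu(h)=\frac{Qh}{\sqrt{\|Qh\|^2+\varepsilon}},\qquad\varepsilon>0 .$$
Here $Q=I$ for RMSNorm, and $Q$ is the centering projector for LayerNorm. Let $E$ be the range of $Q$. After absorbing the last gain and bias, the output is $\sigma(W\nu(h_{\mathrm{last}})+o)$, with rows $w_z\in E$. As in TVG, steering adds the same vector at all positions of one layer.

**Theorem 4.1 (Failure of the peak law).** *Assume $\dim E\ge4$. Let $z,y$ be tokens such that $w_z,w_y$ and some third row of $W$ are not collinear. Fix any layer and any two prompts $c,c'$, possibly equal. For almost every $(x,x')\in\mathbb R^d\times\mathbb R^d$, the gradients*
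$$\nabla p^c_z(x),\quad\nabla p^c_y(x),\quad\nabla p^{c'}_z(x'),\quad\nabla p^{c'}_y(x')$$
*are linearly independent, so a nonempty open cone of directions reverses $(z,y)$. In particular, the head $p^c$ violates the peak law inside every ball.*

There is **no condition on the attention or feed-forward weights**, and the perturbations $x,x'$ can be arbitrarily small.

**Remark 4.2 (The two laws separate).** Let $d\ge4$, and let the rows of $W$ affinely span $\mathbb R^d$. Consider the head $\sigma\big(Wh/\sqrt{1+\eta\|h\|^2}\big)$. At $\eta=0$, every log-probability has a negative definite Hessian. On any fixed ball, the bump law therefore persists for small $\eta>0$. By Theorem 4.1, applied with no sublayers, the peak law fails on that ball for every $\eta>0$.

## 5 Conclusion

Among non-degenerate analytic heads, the laws of TVG extend to other links but not beyond a linear readout. On a given distribution of prompts, nonlinearity $\delta$ forces reversals at a rate of order at least $\delta^{3/2}$ when $\beta$ and $\kappa$ are bounded below, and this order is attained.

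These results concern all directions or random directions. They do not say that a particular concept vector must misorder well-separated tokens, and they are consistent with the bumps that TVG observe. We have run no experiments. Measuring $\delta$ across layers would be a natural next step, as would deciding whether Assumption 1 can be weakened.

## A Proofs

We say that a property holds *generically* if it holds on a dense open set. We repeatedly use that a nonzero analytic function on a connected manifold has a zero set that is closed, nowhere dense and of measure zero. A *plane* is a two-dimensional linear subspace.

### A.1 Technical Lemmas

The first lemma is classical.

**Lemma A.1 (Intersecting planes).** *If any two planes of a family share a nonzero vector, then either all of them contain a common line, or all of them lie in a space of dimension at most three.*

*Proof.* Suppose there is no common line. Take distinct planes $A,B$ in the family, put $L=A\cap B$, and take a plane $C$ of the family not containing $L$. Any plane of the family not containing $L$ meets $A$ and $B$ in different lines, so it lies in $A+B$. This applies to $C$. Any plane of the family containing $L$ meets $C$ outside $L$, so it also lies in $A+B$. ∎

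The second lemma is a stable version of the first. We prove it by reduction to weighted graphs, where the two alternatives become the familiar star and triangle. For two planes with principal angles $\theta_1\le\theta_2$, put $\xi=\sin\theta_1\sin\theta_2$.

**Lemma A.2 (Stability).** *Take two independent copies of a random plane with projector $\Pi$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb E[\Pi]$, and put $\delta=1-\lambda_1$ and $\kappa=\sum_{i\ge4}\lambda_i$. Then*
$$\mathbb E[\xi^2]\ge\delta\max\{\kappa/10,\ \kappa-\delta\}.$$

*Proof.* We may assume $\kappa>0$. Work in an orthonormal eigenbasis of $\mathbb E[\Pi]$. For a plane with orthonormal basis $a,b$, put $\omega_{ij}=a_ib_j-a_jb_i$ for $i<j$. These coordinates are indexed by the edges $e$ of a complete graph, and
$$\sum_e\omega_e^2=1,\qquad\sum_{e\ni i}\omega_e^2=\Pi_{ii}.$$
Thus $x_e=\mathbb E[\omega_e^2]$ is a probability distribution on edges, in which vertex $i$ has degree $\lambda_i$.

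Let $C$ be the $2\times2$ matrix of inner products between the bases of the two planes. Its singular values are $\cos\theta_1,\cos\theta_2$, and $\det C=\langle\omega,\omega'\rangle$ by Cauchy–Binet. Hence
$$\xi^2=\det(I-CC^\top)=1-\operatorname{tr}(\Pi\Pi')+\langle\omega,\omega'\rangle^2.$$
By independence, $\mathbb E\langle\omega,\omega'\rangle^2=\|\mathbb E[\omega\omega^\top]\|_F^2\ge\sum_ex_e^2$. Therefore
$$\mathbb E[\xi^2]\ge1-\sum_i\lambda_i^2+\sum_ex_e^2=\sum_ex_eD_e=:P,\qquad D_{ij}=1-\lambda_i-\lambda_j+x_{ij}.$$
The number $D_e$ is the total weight of the edges disjoint from $e$. It is nonnegative, so any partial sum is a lower bound for $P$.

The edges avoiding vertex 1 have total weight $\delta$. Since $\sum_i\lambda_i=2$, each of them has $D_e\ge1-\lambda_2-\lambda_3=\kappa-\delta$. So $P\ge\delta(\kappa-\delta)$. It remains to prove $P\ge\delta\kappa/10$ when $\delta>0.9\kappa$.

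The edges with an endpoint outside $\{1,2,3\}$ have total weight at least $\kappa/2$, and each of them has $D_e\ge\delta-\lambda_4+x_e$. If $\lambda_4\le0.8\delta$, this gives $P\ge\delta\kappa/10$.

Otherwise $0.72\kappa<\lambda_4\le\kappa$. Put $s=x_{14}+x_{24}+x_{34}$. Then
$$s\ge\lambda_4-\sum_{i\ge5}\lambda_i=2\lambda_4-\kappa\ge0.44\kappa .$$
Keeping only these three edges and using Cauchy–Schwarz,
$$P\ge s\Big(\delta-\lambda_4+\frac s3\Big)\ge s\Big(\delta-\frac{2\kappa}3\Big)\ge0.44\kappa\cdot\frac{7\delta}{27}\ge\frac{\delta\kappa}{10}.\qquad∎$$

**Lemma A.3 (Common level sets).** *Let $f,u$ be analytic on $\mathbb R^d$. Suppose that $f$ is quasi-concave and that its gradients do not all lie on one line. If generically $\nabla u$ is a positive multiple of $\nabla f$, then $f=\psi\circ u$ for a strictly increasing $\psi$.*

*Proof.* Neither function is constant on a ball. By continuity, $\nabla u$ is a nonnegative multiple of $\nabla f$ wherever $\nabla f\ne0$.

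*Regular level sets are connected.* Let $t$ be a regular value attained by $f$. The smooth hypersurface $\{f=t\}$ is the boundary of the closed convex set $K=\{f\ge t\}$. Take two boundary points whose outer unit normals are not opposite. Their closed outer tangent half-spaces intersect, so the points are joined by a path avoiding the interior of $K$. Nearest-point projection onto $K$ turns it into a path in $\partial K$.

Consequently, if $\partial K$ were disconnected, all its normals would be $\pm n$ for a single $n$, and $K$ would be a slab. Every set $\{f\ge t'\}$ with $t'<t$ would then be closed, convex and contain a hyperplane, and so be invariant under translations in $n^\perp$. This would give $\nabla f\in\mathbb Rn$ on the nonempty open set $\{f<t\}$, hence everywhere, a contradiction. So $\{f=t\}$ is connected, and $u$ is constant on it.

*The two orders agree.* Let $f(h)<f(h')$, with $f(h')$ a regular value. Let $h''$ be the first point of the segment from $h$ to $h'$ at which $f=f(h')$. By quasi-concavity, $f$ is nondecreasing from $h$ to $h''$. By analyticity, its derivative there is positive outside a finite set. Hence $u(h)\le u(h'')=u(h')$.

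By Sard's theorem, the points with regular value are dense. So $f(h)<f(h')$ always implies $u(h)\le u(h')$. Equality is impossible, as it would make $u$ constant on the nonempty open set $\{f(h)<f<f(h')\}$. It follows that $f=\psi\circ u$ with $\psi$ nondecreasing. If $\psi$ were constant on an interval, $f$ would be constant on an open set. ∎

### A.2 Proof of Theorem 3.2

**Sufficiency.** Consider a threshold head and $v=h_+-h_-$. The hypotheses of the peak law give
$$\langle w_z,v\rangle>\tau(h_+)-\tau(h_-)>\langle w_y,v\rangle .$$
If $z$ fell and $y$ rose at some $h$, we would have $\langle w_z,v\rangle\le\langle\nabla\tau(h),v\rangle\le\langle w_y,v\rangle$, a contradiction. Also, $p_z$ is quasi-concave exactly when $u_z$ is.

From now on, suppose that Assumption 1 and the peak law hold. In particular, there are no reversals.

**Step 1: a fixed vector for each pair.** We show that for $z\ne y$ there is a constant vector $w_{zy}$ such that, generically,
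$$w_{zy}=s(h)g_z(h)-t(h)g_y(h),\qquad s(h),t(h)>0.\tag{1}$$
By (b), the set $U$ on which $g_z,g_y$ are independent is open and dense. For $h\in U$, consider the pointed cone
$$K(h)=\{sg_z(h)-tg_y(h):s,t\ge0\}.$$
Let $h,h'\in U$. No $v$ has a positive inner product with all four of $g_z(h),-g_y(h),-g_z(h'),g_y(h')$. By Gordan's alternative, a nontrivial nonnegative combination of these vectors vanishes. Since each pair is independent, $K(h)$ and $K(h')$ share a nonzero vector.

The planes spanned by these cones therefore intersect pairwise. By (a) and the density of $U$, they do not lie in a three-dimensional space. Lemma A.1 gives a common line $\mathbb Rw$.

Two cones with different planes can only meet on this line, so both contain $w$ or both contain $-w$. No cone contains both vectors, and at least two different planes occur. The sign is therefore the same for all cones, and we call the common vector $w_{zy}$. Finally, $s(h)=0$ forces $g_y(h)\in\mathbb Rw$, which generically fails by (a). The same argument applies to $t$. This proves (1).

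**Step 2: a fixed vector for each token.** By (c), we can label the tokens so that $g_1,g_2,g_3$ are generically independent. Write $w_{12}=s_1g_1-s_2g_2$ as in (1), and set
$$w_1=0,\qquad w_2=-w_{12},\qquad\mu=w_1-s_1g_1=w_2-s_2g_2 .$$
Call $z$ *aligned* if there are a constant vector $w_z$ and a positive function $s_z$ such that, generically,
$$s_zg_z=w_z-\mu.\tag{2}$$
Tokens 1 and 2 are aligned. We claim that if $z,y$ are aligned and $g_z,g_y,g_k$ are generically independent, then $k$ is aligned.

Generically, the three constant vectors
$$w_z-w_y=s_zg_z-s_yg_y,\qquad w_{kz}=sg_k-tg_z,\qquad w_{ky}=s'g_k-t'g_y$$
lie in the span of $g_z,g_y,g_k$. If they were independent, this span would be a fixed three-dimensional space, contrary to (a). The last two are independent, so $w_z-w_y=r'w_{ky}-rw_{kz}$ for constants $r,r'$.

Comparing the coefficients of $g_z$ gives $s_z=rt$, so $r>0$. With $w_k=w_z+rw_{kz}$, we obtain
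$$w_k-\mu=s_zg_z+rsg_k-rtg_z=rs\,g_k,$$
which proves the claim.

In particular, token 3 is aligned. For any other token $k$, one of the triples $(g_1,g_2,g_k)$ and $(g_1,g_3,g_k)$ is generically independent. Otherwise, generically,
$$g_k\in\operatorname{span}(g_1,g_2)\cap\operatorname{span}(g_1,g_3)=\mathbb Rg_1,$$
contrary to (b). Thus all tokens are aligned.

**Step 3: the field $\mu$ is a gradient.** Near any point, (c) provides tokens $z,y$ with independent gradients. Taking inner products of $w_z-w_y=s_zg_z-s_yg_y$ with $g_z$ and $g_y$ gives an invertible system, and hence an analytic formula for $s_z$. So $\mu=w_z-s_zg_z$ extends analytically near that point. These extensions agree by density, and $\mu$ extends to $\mathbb R^d$.

View $\mu$ as a one-form. The exterior derivative of (2) gives $ds_z\wedge dp_z=-d\mu$ generically, whence
$$dp_z\wedge d\mu=0,\qquad z=1,2,3.$$
At a generic point, complete $dp_1,dp_2,dp_3$ to a basis. Each monomial of the two-form $d\mu$ would have to contain all three of them, so $d\mu=0$. By continuity this holds everywhere, and the Poincaré lemma gives $\mu=\nabla\tau$ with $\tau$ analytic. Together with (2), this proves the first item.

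**Step 4: the links.** Suppose that the bump law also holds. By (2) and (a), Lemma A.3 applies to $f=p_z$ and $u=u_z$. Hence $p_z=\psi_z\circ u_z$ with $\psi_z$ strictly increasing, and $u_z$ is quasi-concave. ∎

### A.3 Proof of Proposition 3.3

The normalization determines $\tau$, which is $C^2$ by the implicit function theorem. Put $m_z=\langle w_z,v\rangle$, and let dots denote derivatives along $h+\alpha v$. Differentiating $\sum_z\psi_z(u_z)=1$ twice gives
$$\dot p_z=\psi_z'\,(m_z-\dot\tau),\qquad\dot\tau=\frac{\sum_z\psi_z'm_z}{\sum_z\psi_z'},\qquad\ddot\tau=\frac{\sum_z\psi_z''(m_z-\dot\tau)^2}{\sum_z\psi_z'}\ge0,$$
where the derivatives of $\psi_z$ are evaluated at $u_z$. Thus each $u_z$ is concave, and both laws follow from the sufficiency argument above.

Under perfect training, $\langle w_z,h_c\rangle=\psi_z^{-1}(p(z\mid c))+\tau(h_c)$ for each context $c$. Up to a constant common to all tokens, $m_z$ therefore equals $\psi_z^{-1}(a_z)-\psi_z^{-1}(b_z)>0$ for $z\in\mathcal T$, and is nonpositive for $z\notin\mathcal T$. In particular, $m$ is not constant and $\ddot\tau>0$.

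Every probability is at most 1, and some probability is at least $1/V$. So $\max_zu_z$ is bounded, and $\tau(h+\alpha v)=\max_z(\alpha m_z)+O(1)$. By convexity, $\dot\tau$ increases strictly from $\min m$ to $\max m$. The formula for $\dot p_z$ now gives all three conclusions: a non-extremal token peaks exactly when $\dot\tau=m_z$, and extremal tokens are monotone. Finally,
$$\sum_{z\in\mathcal T}\dot p_z=\frac{\sum_{z\in\mathcal T,\,y\notin\mathcal T}\psi_z'\psi_y'(m_z-m_y)}{\sum_k\psi_k'}>0.\qquad∎$$

### A.4 Proof of Theorem 3.5

**Lower bound.** Fix $c,c'$ whose gradient planes have $\xi>0$. Let $Y\in\mathbb R^4$ list the inner products of $v$ with orthonormal bases of the two planes. Then $Y$ is a centered Gaussian whose covariance $\Gamma$ has eigenvalues $1\pm\cos\theta_1$ and $1\pm\cos\theta_2$. Hence
$$\det\Gamma=\xi^2,\qquad\lambda_{\min}(\Gamma)=1-\cos\theta_1\ge\tfrac12\sin^2\theta_1\ge\tfrac12\xi^2.$$
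Integrating radially, the density of $Y/\|Y\|$ with respect to the uniform probability on the sphere is
$$(\det\Gamma)^{-1/2}(\zeta^\top\Gamma^{-1}\zeta)^{-2}\ge\frac{\lambda_{\min}(\Gamma)^2}{\xi}\ge\frac{\xi^3}{4}.$$

The reversal event is a cone in $Y$. Its uniform measure is its probability when the two halves of $Y$ are independent, namely $2(\beta_c/2)(\beta_{c'}/2)$. The conditional probability of a reversal is thus at least $\beta_c\beta_{c'}\xi^3/8$. This also holds trivially when $\xi=0$.

Let $\widetilde{\mathbb E}$ denote expectation when each of the two prompts is reweighted by $\beta_c/\beta$. By Jensen's inequality,
$$\mathbb P(\text{reversal})\ge\frac{\beta^2}8\widetilde{\mathbb E}[\xi^3]\ge\frac{\beta^2}8\big(\widetilde{\mathbb E}[\xi^2]\big)^{3/2}.$$
Lemma A.2 completes the bound.

**Tightness.** Fix $\delta\in(0,1)$. Take $m$ large, and choose $\theta\in(0,\pi/2)$ with $(1-1/m)\sin^2\theta=\delta$. Let $e_0,\dots,e_m,f_1,\dots,f_m$ be orthonormal, and put $n_i=\cos\theta\,e_0+\sin\theta\,e_i$.

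Take $m$ equally likely prompts with distinct embeddings, and three tokens. By polynomial interpolation, choose logits that vanish at the $i$-th embedding and have gradients $f_i+n_i$, $f_i-n_i$ and $-2f_i$ there. After the softmax, the first two tokens have gradients $(f_i\pm n_i)/3$. These are orthogonal, so $\beta_c=1/2$.

The mean projector is $\frac1m\sum_i(f_if_i^\top+n_in_i^\top)$. Its nonzero eigenvalues are $\cos^2\theta+\sin^2\theta/m$ (once), $1/m$ ($m$ times), and $\sin^2\theta/m$ ($m-1$ times). So the nonlinearity is $\delta$, and $\kappa-\delta=1-2/m$. The right side of the theorem is at least
$$\tfrac1{32}\big[(1-\tfrac1m)(1-\tfrac2m)\big]^{3/2}\sin^3\theta.\tag{3}$$

Equal prompts give no reversal. For $i\ne j$, consider the independent Gaussians
$$A=\langle n_i-n_j,v\rangle,\quad B=\langle n_i+n_j,v\rangle,\quad F=\langle f_i,v\rangle,\quad F'=\langle f_j,v\rangle .$$
Their variances are $2\sin^2\theta$, $2+2\cos^2\theta$, 1 and 1. Given $A>0$, a reversal means
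$$|F|<(A+B)/2,\qquad|F'|<(A-B)/2.$$
This region of $(B,F,F')$ has volume $\int_{-A}^A(A^2-B^2)\,dB=4A^3/3$. The case $A<0$ is symmetric. The density of $(B,F,F')$ is at most $1/(4\pi^{3/2})$, and $\mathbb E|A|^3=8\sin^3\theta/\sqrt\pi$. Therefore
$$\mathbb P(\text{reversal})\le\frac{8}{3\pi^2}\sin^3\theta .$$
As $m\to\infty$, the ratio of this quantity to (3) tends to $256/(3\pi^2)<9$. ∎

### A.5 Proof of Theorem 4.1

The Gram determinant of the four gradients is analytic in $(x,x')$. It suffices to find one pair at which it is nonzero. We restrict perturbations and gradients to $E$, since independence of the restricted gradients implies independence of the full ones.

**Step 1: the limit head.** After any number of sublayers, the residual stream is $H+\mathbf 1x^\top+R(x)$. The term $R$ is bounded, because each $G$ is evaluated on a bounded set.

We claim that $DR(x)=O(1/\|x\|)$ as $\|x\|\to\infty$ in $E$. Indeed, each row $h$ of the stream satisfies $\|Qh\|\ge\|x\|-O(1)$. Moreover, $\|D\nu(h)\|\le1/\|Qh\|$, and $DG$ is bounded on bounded sets. The claim follows by the chain rule and induction over the sublayers.

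For $x\in E\setminus\{0\}$ and $r>0$, we can write
$$p^c(rx)=\sigma\Big(\frac{W\eta_r(x)}{\sqrt{\|\eta_r(x)\|^2+\varepsilon/r^2}}+o\Big),\qquad\eta_r(x)=x+\frac{Q\,(H+R(rx))_{\mathrm{last}}}r.$$
As $r\to\infty$, we have $\eta_r(x)\to x$ and $D\eta_r(x)\to I$. Hence, for every prompt $c$ and token $k$,
$$r\,\nabla p_k^c(rx)\to\nabla q_k(x),\qquad q(x)=\sigma\big(Wx/\|x\|+o\big).$$
It is now enough to find unit vectors $x,x'\in E$ at which the four gradients of $q_z,q_y$ are independent.

**Step 2: the two gradients generically span a plane.** Put $w=w_z-w_y\ne0$. For a unit vector $x$,
$$\nabla\log q_z(x)-\nabla\log q_y(x)=w-\langle w,x\rangle x.\tag{4}$$
Suppose that the two gradients were dependent at every unit $x$. For $x\perp w$, identity (4) would make both of them multiples of $w$. Then $q_z$ would be constant on every great circle in $E\cap w^\perp$.

Project the vectors $w_k-w_z$ onto $w^\perp$. By non-collinearity, the longest projection has length $A>0$. Let $x_1$ be its direction, and take a unit vector $x_2\in E$ orthogonal to $w$ and $x_1$. Then
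$$\frac1{q_z(x_1\cos t+x_2\sin t)}=\sum_kC_k\exp(A_k\cos t+B_k\sin t),$$
where $C_k>0$, $\max_kA_k=A$, and $A_k=A$ implies $B_k=0$.

The right side is an entire function of $t$. At $t=is$ with $s\to+\infty$, it is asymptotic to a positive multiple of $\exp(A\cosh s)$. So it is not constant, a contradiction. By analyticity, the two gradients span a plane for generic unit $x$.

**Step 3: two of these planes meet only at zero.** Otherwise, Lemma A.1 applies, and we rule out both of its alternatives.

Since $q$ is scale-invariant, the plane at $x$ is orthogonal to $x$. A common line would thus be orthogonal to a dense set of unit vectors of $E$, which is impossible.

By (4) and continuity, a subspace containing all the planes contains $w-\langle w,x\rangle x$ for every unit $x\in E$. Taking $x\perp w$ shows that it contains $w$. It then contains every $x$ with $\langle w,x\rangle\ne0$, and hence all of $E$. Its dimension is therefore at least four.

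This gives the required pair, so the four gradients in the theorem are independent for almost every $(x,x')$. Their inner products with $v$ then take any prescribed signs on a nonempty open cone. Finally, take $c=c'$ and $x,x'$ in a given ball. The observation after Definition 2.2 yields a violation of the peak law inside that ball. ∎
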